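# A Short Proof of the Asymptotic False Alarm Bound for Online Nearest Neighbor Anomaly Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential detectors based on nearest neighbor distances are attractive for video surveillance because they need no model of the anomaly. For one such detector, MONAD, Doshi and Yilmaz stated the false alarm bound $FAR\le e^{-\omega_0h}$ in the limit of a large training set. Their derivation combines a run length theorem, an independence assumption, a Poisson approximation and a moment computation. We give a short proof that uses none of these. Under nominal conditions, the decision statistic gains at most $r^m$ per frame, where $r$ is the covering radius of the training set and $m$ is the dimension. This radius tends to zero while $\omega_0$ stays bounded. The proof covers any fixed number of neighbors, any number of objects per frame, and arbitrarily dependent frames. We also give a drift condition under which the bound holds for all thresholds at once, and show that this uniform version is false in general.

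**Keywords:** anomaly detection; false alarm rate; nearest neighbors; covering radius; sequential detection

## 1. Introduction

An automated surveillance system is useful only if it stays quiet when nothing is happening. Each false alarm takes up an operator's attention, and frequent ones teach the operator to ignore the system. It is therefore important to know how the false alarm rate depends on the decision threshold.

Doshi and Yilmaz [1] addressed this question for their detector MONAD, which accumulates $k$ nearest neighbor ($k$NN) distances between the objects in a video and a nominal training set. Their main theorem states that, as the training set grows, the false alarm rate at threshold $h$ is at most $e^{-\omega_0h}$. The exponent $\omega_0$ is given explicitly through the Lambert-W function.

The derivation in [1] proceeds through the distribution of the $k$NN distances. That distribution depends on the unknown nominal law, so it has to be approximated. We observe that the theorem does not require it, since an upper bound on the distances is enough. Our contributions are the following:

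- We prove the bound of [1], with the same exponent, by a covering argument applied to the detector itself (Theorem 1).
- As a supplement, we prove a version that is uniform in the threshold when the nominal drift is negative with a margin (Theorem 2).
- We show by an example that two stronger readings of the statement in [1] are false without further assumptions (Theorem 3).

Section 2 reviews earlier work, Section 3 presents the detector and the theorem, Section 4 discusses its scope, and Section 5 concludes. The whole proof of the main theorem is Appendix A, which does not use the other appendices.

## 2. Related Work

The recursion used by MONAD is the CUSUM recursion of Page [2]. Its combination with $k$NN distances appears in [3]. The bound studied here is Theorem 1 of [1]. A bound of the same form is stated for a related video detector in [4], and [5] repeats the derivation of [1] for time series. We know of no other proof. In [6], distances are first converted to empirical p-values, which gives a different detector with its own Lambert-W bound.

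Exponential bounds on the false alarm period are usually obtained from a moment condition on the increments. [1] quotes such a result from [7, p. 177]. More recently, [8] combines Hoeffding's lemma, Ville's inequality and a renewal argument for bounded independent increments. The Shiryaev–Roberts martingale argument [9], developed for nonparametric problems in [10], avoids the renewal step. We borrow that argument for Theorem 2 only.

The geometric fact behind our proof is classical. Cover and Hart [11] show that nearest neighbor distances vanish because every ball centered in the support has positive probability. We use their reasoning together with compactness. Much finer results on the covering radius are known [12], and detecting abnormal behavior by covering the nominal support with balls goes back to Devroye and Wise [13]. What we add is the observation that this fact already gives the theorem of [1].

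## 3. Proposed Analysis

### 3.1. Motivation

A large nominal training set comes close to every point at which a nominal object can appear. Each nominal frame can then add only a small amount to the decision statistic. Whatever the order of the frames, it takes a long time to climb to the threshold.

### 3.2. Anomaly Detection

We recall the statistical module of MONAD. Each detected object is described by a feature vector in $\mathbb R^m$.

**Training:** The nominal vectors are split into a calibration set $\mathcal F^{M_1}$ and a reference set $\mathcal F^{M_2}$, of sizes $M_1$ and $M_2$. For a fixed $k$, let $d(x)$ be the Euclidean distance from $x$ to its $k$th nearest reference point. Given $\alpha\in(0,1)$, the baseline $d_\alpha$ is the $\lceil(1-\alpha)M_1\rceil$th smallest value of $d$ on the calibration set.

**Testing:** If frame $t$ contains objects with feature vectors $F_t^i$, put $D_t=\max_i d(F_t^i)$, with $D_t=0$ for an empty frame. The evidence, the decision statistic and the alarm time are

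$$
\delta_t=D_t^m-d_\alpha^m,\qquad s_t=\max\{s_{t-1}+\delta_t,0\},\qquad T=\inf\{t\ge1:s_t\ge h\},
$$

where $s_0=0$. Requiring $s_t>h$ instead changes none of our results. As in [1], $FAR=1/E_\infty[T]$. The expectation is over an anomaly-free test stream, with the training data held fixed.

**Nominal data:** Let $\mu$ be the unknown nominal distribution and $K$ its support. The reference set consists of the first $M_2$ terms of an i.i.d. sample from $\mu$. Of the calibration vectors and the nominal test vectors, we use only that they lie in $K$.

The theorem of [1] assumes that $\delta_t$ has a finite upper bound $\phi$. A fresh nominal vector then lies almost surely within distance $(\phi+d_\alpha^m)^{1/m}$ of a finite set, so **$K$ is compact**. We assume only this consequence. For MONAD it is automatic, since prediction errors of normalized frames, box coordinates, box areas and class probabilities are all bounded.

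### 3.3. Threshold Selection

For $y\in[-1/e,0)$, the real solutions of $we^w=y$ are the values

$$
\mathcal W_{-1}(y)\le-1\le\mathcal W_0(y)<0
$$

of the lower and the principal branch of the Lambert-W function [14]. No branch is named in [1], so we treat both. Let $v_m=\pi^{m/2}/\Gamma(m/2+1)$ be the volume of the unit ball.

**Theorem 1.** *Fix $h>0$ and $\phi>0$. With probability one, for all sufficiently large $M_2$,*

$$
FAR\le e^{-\omega_0h}, \tag{1}
$$

*where $\mathcal W$ is either real branch and*

$$
\omega_0=v_m-\theta-\frac1\phi\,\mathcal W\!\left(-\phi\theta e^{-\phi\theta}\right)>0,\qquad \theta=v_me^{-v_md_\alpha^m}. \tag{2}
$$

*The same holds when $\phi>0$ depends on the training data. In that case the principal branch needs no further condition, and for the lower branch we assume $\liminf_{M_2\to\infty}\phi>0$ almost surely.*

The proof is given in Appendix A.

The first part is the limit taken in [1], where the threshold and $\phi$ are retained while $M_2\to\infty$. The second part covers the practical procedure of [1], in which $\phi$ is the largest calibration distance and $\mathcal W$ is evaluated by a library routine. Such routines return the principal branch by default.

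The proof also justifies the threshold rule of [1]. For a target rate $\beta\in(0,1)$ and the data-dependent choice $h=\log(1/\beta)/\omega_0$, inequality (A.1) gives

$$
FAR\le\frac{\omega_0r^m}{\log(1/\beta)},\qquad\text{where } r=\sup_{x\in K}d(x)
$$

is the covering radius. Appendix A shows that $r\to0$ and that $\omega_0$ is bounded, so the target is met for all large $M_2$.

## 4. Discussion

### 4.1. Comparison with the Existing Proof

The derivation in [1] takes the $\delta_t$ to be independent and quotes a run length bound from [7]. For $k=1$, it models $D_t$ as the nearest neighbor distance in a Poisson process of unit intensity. It then evaluates a moment integral truncated at $\phi$, simplifies one boundary term, and solves for $\omega_0$.

Appendix A replaces these steps by the inequality $s_t\le tr^m$. It needs no run length theorem, no law for $D_t$ and no independence between frames. It also removes the unit-intensity approximation, which cannot be the limiting law of $D_t$ because $D_t\le r\to0$.

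The proof makes clear what the theorem means. At a fixed threshold the false alarm rate tends to zero, so (1) is conservative, and the form of (2) matters only through its boundedness. The training size needed for (1) depends on $\mu$ and $h$.

### 4.2. Impact of the Nominal Drift

One may ask for a single training size that works for every threshold. This holds when the nominal evidence has negative mean, with a margin. Let $\mathcal H_t$ denote the history of the test stream up to frame $t$.

**Theorem 2.** *In the setting of Theorem 1, suppose that there is a constant $\gamma\in(0,1)$ such that, almost surely for all large $M_2$,*

$$
E_\infty[D_t^m\mid\mathcal H_{t-1}]\le\gamma\, d_\alpha^m\qquad\text{for all }t. \tag{3}
$$

*Then, almost surely for all large $M_2$, (1) holds simultaneously for all $h>0$.*

The proof is given in Appendix B. To interpret (3), suppose that the $D_t^m$ are i.i.d. exponential, as modeled in [1], and that $d_\alpha^m$ is their exact $(1-\alpha)$ quantile. Then (3) holds with $\gamma=1/\log(1/\alpha)$ whenever $\alpha<1/e$. The same range of $\alpha$ appears in [6].

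Some condition on the drift is needed, even for independent data with a density.

**Theorem 3.** *Let $k=1$, $m\ge1$ and $\alpha\in(0,1)$. There are a constant $c>0$ and a density on $[0,1]^m$, bounded above and away from zero, with the following property. Let all training and test vectors be i.i.d. with this density, with one object per frame. For every $M_1\ge1$ and all large $M_2$, with probability at least $1/2$,*

$$
FAR\ge\frac{c}{(1+h)M_2}\quad\text{for all }h>0,\qquad\text{and}\qquad r\le\sqrt m\,M_2^{-1/(2m)}. \tag{4}
$$

The proof is given in Appendix C. The example rules out two stronger readings of the statement in [1].

**Uniformity in $h$:** When (4) holds, $FAR$ decays no faster than $1/h$. Hence (1) fails for large $h$, whatever positive exponent is used.

**Lower branch with vanishing $\phi$:** Suppose that $0<\phi\le r$. This includes the largest calibration distance and, once $r\le1$, the least upper bound of $\delta_t$. Since $\mathcal W_{-1}\le-1$ and $\theta\le v_m$, the lower branch together with (4) gives

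$$
\omega_0\ge1/\phi\ge M_2^{1/(2m)}/\sqrt m .
$$

Then $e^{-\omega_0h}=o(1/M_2)$, and (1) fails at every fixed $h$ for large $M_2$. The condition on the lower branch in Theorem 1 therefore cannot be dropped.

## 5. Conclusion

We proved the asymptotic false alarm bound for MONAD from two elementary facts: the false alarm rate is at most $r^m/h$, and the Lambert-W exponent stays bounded as the covering radius $r$ vanishes. The proof allows dependent frames and requires no approximation of the distance distribution. A bound that is uniform in the threshold holds under a negative drift condition and can fail without one.

## Appendix A. Proof of Theorem 1

Recall that $r=\sup_{x\in K}d(x)$.

**The covering radius vanishes.** Given $\varepsilon>0$, cover the compact set $K$ by finitely many open balls of radius $\varepsilon$ centered in $K$. Each ball has positive $\mu$-measure, because $K$ is the support of $\mu$. Almost surely, all the balls therefore contain at least $k$ reference points once $M_2$ is large, and then $r\le2\varepsilon$. Taking $\varepsilon=1,\frac12,\frac13,\dots$ shows that $r\to0$ almost surely.

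**The false alarm rate vanishes.** Every nominal frame has $\delta_t\le r^m$, so $s_t\le tr^m$. Hence $T\ge h/r^m$, with $T=\infty$ if $r=0$, and

$$
FAR\le r^m/h\longrightarrow0. \tag{A.1}
$$

**The exponent stays bounded.** Write $w=\mathcal W(-\phi\theta e^{-\phi\theta})$. Since $w<0$ and $\theta\le v_m$, we have $\omega_0>0$. The equation

$$
we^w=-\phi\theta e^{-\phi\theta}
$$

has $-\phi\theta$ as a solution, and the principal branch gives its largest real solution. On that branch, therefore, $w\ge-\phi\theta$ and $\omega_0\le v_m$, for every $\phi>0$.

For the lower branch, put $x=\omega_0-v_m$. Then $w=-\phi(\theta+x)$, and the equation becomes $\theta+x=\theta e^{\phi x}$. If $x>0$, the right side is at least $\theta+\theta\phi^2x^2/2$, so $x\le2/(\theta\phi^2)$. Thus, whatever the sign of $x$,

$$
\omega_0\le v_m+\frac{2}{\theta\phi^2}.
$$

This is bounded as $M_2\to\infty$, since $\phi$ stays away from zero and $d_\alpha\le r\to0$ gives $\theta\to v_m$.

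On either branch, $e^{-\omega_0h}$ stays away from zero while $FAR\to0$. Hence (1) holds for all large $M_2$. ∎

## Appendix B. Proof of Theorem 2

By Appendix A, $\omega_0r^m\to0$. Take $M_2$ so large that (3) holds and $\gamma e^{\omega_0r^m}\le1$. This requirement does not involve $h$. From $e^u\le1+ue^u$ and $D_t\le r$,

$$
E_\infty[e^{\omega_0D_t^m}\mid\mathcal H_{t-1}]\le1+\omega_0e^{\omega_0r^m}\gamma d_\alpha^m\le1+\omega_0d_\alpha^m\le e^{\omega_0d_\alpha^m}.
$$

That is, $E_\infty[e^{\omega_0\delta_t}\mid\mathcal H_{t-1}]\le1$.

Following [9, 10], let $Z_0=0$ and $Z_t=e^{\omega_0(s_{t-1}+\delta_t)}$. Then

$$
E_\infty[Z_t\mid\mathcal H_{t-1}]\le e^{\omega_0s_{t-1}}=\max\{Z_{t-1},1\}\le Z_{t-1}+1,
$$

so $Z_t-t$ is a supermartingale. For any $h>0$, we have $Z_T=e^{\omega_0s_T}\ge e^{\omega_0h}$ when $T$ is finite. Stopping at $\tau=\min\{T,j\}$ gives

$$
e^{\omega_0h}P_\infty(T\le j)\le E_\infty[Z_\tau]\le E_\infty[\tau]\le E_\infty[T].
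$$

If $E_\infty[T]=\infty$, then (1) is immediate. Otherwise $T$ is almost surely finite, and letting $j\to\infty$ gives (1). ∎

## Appendix C. Proof of Theorem 3

Write $n=M_2$ and $\eta=\alpha/8$. Choose $\varepsilon\in(0,1)$ with $(2\varepsilon\sqrt m)^m\le\eta^2/(8v_m)$, and let

$$
\mu=(1-\eta)\,\mathrm{Unif}([0,\varepsilon]^m)+\eta\,\mathrm{Unif}([0,1]^m).
$$

The first component keeps the baseline small, and the second makes the mean evidence positive.

**Mean distance.** The balls of volume $1/(2n)$ centered at the $n$ reference points cover at most half of the unit cube. Outside them, $v_md(x)^m\ge1/(2n)$. Hence, for every training set,

$$
E_\infty[D_t^m]\ge\frac{\eta}{4v_mn}. \tag{C.1}
$$

**Baseline.** For $\eta n\ge1$, let $L=\lfloor(\eta n)^{1/m}\rfloor\ge(\eta n)^{1/m}/2$, and divide $[0,\varepsilon]^m$ into $L^m$ equal cubic cells. Call a calibration point *bad* if it lies outside $[0,\varepsilon]^m$ or in a cell with no reference point.

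A cell of mass $p$ contributes $p(1-p)^n\le1/n$ to the probability that a given calibration point is bad. That probability is therefore at most $\eta+L^m/n\le\alpha/4$. By Markov's inequality, with probability at least $3/4$ there are at most $\alpha M_1$ bad points. In that event $d_\alpha$ is at most the diameter of a cell, so

$$
d_\alpha^m\le\left(\frac{\varepsilon\sqrt m}{L}\right)^m\le\frac{(2\varepsilon\sqrt m)^m}{\eta n}\le\frac{\eta}{8v_mn}. \tag{C.2}
$$

**Alarm time.** Fix training data satisfying (C.2). The $\delta_t$ are then i.i.d. and at most $m^{m/2}$, and by (C.1) their mean is at least $\eta/(8v_mn)$. For $\tau=\min\{T,j\}$,

$$
\sum_{t\le\tau}\delta_t\le s_\tau\le h+m^{m/2}\le m^{m/2}(1+h).
$$

The event $\{\tau\ge t\}$ is independent of $\delta_t$, so the left side has mean $E_\infty[\tau]\,E_\infty[\delta_1]$. Letting $j\to\infty$ gives the first part of (4), with $c=\eta/(8v_mm^{m/2})$.

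**Covering radius.** Divide the unit cube into $\lceil n^{1/(2m)}\rceil^m\le2^m\sqrt n$ equal cubic cells. Each has mass at least $\eta/(2^m\sqrt n)$. The probability that some cell contains no reference point is thus at most $2^m\sqrt n\,e^{-\eta\sqrt n/2^m}$, which is below $1/4$ for large $n$. When no cell is empty, $r\le\sqrt m\,n^{-1/(2m)}$.

Both parts of (4) therefore hold together with probability at least $1/2$. ∎
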